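# Optimal Best Point Selection under Persistent Errors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A database system can search for a user's best point by asking the user to compare pairs of points. When some answers are *persistently* wrong, repeating a question is useless, and the system has to return a short list instead of one point. We determine how many questions and how long a list are needed. Fix a dimensionality $d\ge3$ and an error rate bound $\theta<1/2$, and let the user's linear utility function be uniformly random. On every real-valued database of $n$ points, our algorithm asks $O(\log n+\delta^{-(d-2)/2})$ questions in expectation and returns $O(\log(1/\delta))$ points that include the exact best point with probability at least $1-\delta$. It displays only points of the database. We prove that both terms in the number of questions, and the size of the list, are optimal up to constant factors. The lower bounds on questions hold even for a user who never errs.

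## 1 INTRODUCTION

Suppose that Bob is looking for an apartment among a million listings, each described by *attributes* such as rent, size and commuting time. He cannot state how he weighs these attributes, but he can say which of two listings he likes better. An interactive system uses such answers to narrow down his *utility function* and to find his best listing [18, 19, 20].

Bob is not always right. If he misjudges a pair of listings, he may well misjudge it again when asked a second time. The paper *Robust Best Point Selection under Unreliable User Feedback* [2] studies these *persistent errors*. It asks how to maximize the probability that a returned set of $l$ points contains the best point, using few questions. Its algorithm *FC* asks $O(l/\theta+n)$ questions in expectation, and its matching lower bound uses a dataset with $n$ attributes. Its accuracy guarantee after $T$ questions is informative only when $l$ exceeds roughly $2\theta T$.

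This leaves the motivating case open, in which there are many points but few attributes. Can the number of questions be logarithmic in $n$? Can the list stay short however many errors occur? How much accuracy does an additional question buy?

For a worst-case utility function, $\Omega(n)$ questions are needed already with three attributes and no errors, by a construction of [17]. Earlier logarithmic bounds therefore restrict the data, relax the output, or assume that all rankings are equally likely. We keep the database arbitrary and ask for the exact best point, but we draw the utility vector uniformly at random. The same distribution is used in [2] to analyze its sampling algorithm.

**Contributions.** Firstly, we give an algorithm that fails with probability at most $\delta$, returns $O(\log(1/\delta))$ points, and asks

$$O\big(\log n+\delta^{-(d-2)/2}\big)$$

questions in expectation. Secondly, we prove matching lower bounds. Thus persistent errors change the optimal number of questions by only a constant factor. Thirdly, we obtain the optimal failure probability. With $T$ questions and a return size $l\le T$, where $C\log n\le T\le cn$, it is

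$$\Theta\big(T^{-2/(d-2)}\big)+e^{-\Theta(l)}.$$

After the first $\Theta(\log n)$ questions, accuracy improves only polynomially with further questions, at a rate set by the number of attributes.

These results concern the number of questions. The constants depend on $d$ and $\theta$ and are large, and we make no claim about running time or empirical performance.

**Organization.** Section 2 discusses related work and Section 3 defines the problem. Section 4 gives the lower bounds and an algorithm that is optimal up to logarithmic factors in the $\delta$ term. Section 5 removes these factors. Section 6 concludes. Complete proofs are in the Appendix.

## 2 RELATED WORK

Interactive regret minimization was introduced in [18], using artificial points. Algorithms that display only real points were given in [19, 20]. Zhang, Tatti and Gionis [21] find a point of regret $\epsilon$ with $O(d\log^2(d/\epsilon)\log n)$ comparisons. These works assume that no answer is wrong. Random errors are handled by repetition in [6], and persistent errors by the confidence regions of [2].

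In machine learning, Jamieson and Nowak [16] analyze ranking with logarithmically many comparisons when all realizable *rankings* are equally likely; see [3] for a correction of the dependence on $d$. Under persistent errors, they obtain an approximate ranking from $O(\log^2 n)$ comparisons in fixed dimension. Their distribution depends on the dataset and differs from the uniform distribution on utility vectors.

The inference dimension of Kane, Lovett, Moran and Zhang [17] gives logarithmic bounds for data with bounded precision or a margin. It was applied to optimization in [8] and to classification with persistent noise in [15]. For arbitrary real data with $d\ge3$, this dimension is unbounded. Without geometric structure, selection and sorting under persistent errors are studied in [1, 4], where at least linearly many questions are needed.

Our proofs use several known ideas:

- Proposing a central hypothesis and asking for its certificate goes back to exact learning [14].
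- Voting over nearly equivalent pairs appears in [16].
- Checking a noisy search and undoing its mistakes appears in [11, 12]. There, questions can be repeated and search states have constant-size tests. Neither holds here.
- We use the best-fitting order of [4] and conflict lists of random samples [7].
- Our hard dataset combines the caps on a sphere of [9] with the geometrically increasing scales of [17].

To our knowledge, ours is the first algorithm that finds the exact best point of an arbitrary real dataset, within a short list and under persistent errors, with $O(\log n)$ questions for a random utility vector. We also know of no earlier determination of the dependence on $\delta$, even without errors.

## 3 PROBLEM DEFINITION

The input is a set $D\subset[0,1]^d$ of $n$ points, where $d\ge3$. The utility of $p$ is $u\cdot p$. The *utility vector* $u$ is uniform on the simplex $U=\{u\ge0:\sum_i u[i]=1\}$. We regard $U$ as a polytope of volume 1 in $\mathbb R^m$, where $m=d-1$. Ties have probability zero and are ignored.

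A point *beats* another if its utility is higher. We write $\mathrm{top}(A)$ for the best point of a set $A$, and $\mathrm{top}_r(A)$ for its $r$ best points (all of $A$ if $|A|\le r$). The *partition* $P_x(A)$ is the polytope of utility vectors for which $x$ is best in $A$.

A question displays two points of $D$. Given $u$, the answers to different pairs are wrong independently, each with probability at most $\theta\in(0,1/2)$. These probabilities are unknown and may depend on the pair and on $u$. Our algorithms store all answers and never put the same question to the user twice, so they also handle random errors.

**Problem 1.** *Given $D$, $\theta$, $T$ and $l$, ask at most $T$ questions in expectation and return at most $l$ points, so as to minimize the probability that $\mathrm{top}(D)$ is not returned.*

Probabilities and expectations are over $u$, the errors and the algorithm's coins. Let $F(n,T,l)$ be the optimal failure probability on the hardest dataset with at most $n$ points.

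Throughout, $d$ and $\theta$ are fixed. The symbols $c,C$ denote positive constants depending only on them, and may change between occurrences. We may assume that $\delta$ is below a small constant. We put

$$\beta=\frac{d-2}{2},\qquad \tau=\delta^{-\beta},\qquad \gamma=\frac12-\theta.$$

Finally, $r_0$ is the least power of two that is at least $C_0\ln(1/\delta)$, for a sufficiently large constant $C_0$.

## 4 THE *LOCATE-DESCEND* ALGORITHM

Section 4.1 introduces our tools. Section 4.2 gives the framework and the lower bounds. Section 4.3 presents the algorithm *LD* (*Locate-Descend*).

### 4.1 Preliminaries

For a convex body $K\subset\mathbb R^m$ with centroid $z_K$, let $K^t=z_K+t(K-z_K)$.

**Fact 1.**

(a) *Every closed halfspace containing $z_K$ contains at least a $1/e$ fraction of $K$* [13].

(b) *If an affine function $g$ is nonnegative on $K$, then $\max_K g\le(m+1)g(z_K)$.*

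(c) *If $g$ is affine and $\max_K|g|=1$, then $|g|\le t$ on at most a $Ct$ fraction of $K$.*

(d) *For $0<\varepsilon\le1$, there are a polytope $Q$ with $O(\varepsilon^{-\beta})$ vertices and a polytope $Q'$ with $O(\varepsilon^{-\beta})$ facets such that $K^{1-\varepsilon}\subseteq Q\subseteq K\subseteq Q'\subseteq K^{1+\varepsilon}$* [5, 10].

Part (b) is Minkowski's centroid inequality. By (b) and John's theorem, an affine map places $K$ between balls of radii $1$ and $m^{3/2}$ about $z_K$. In this position, (c) is the volume bound for a slab, and (d) follows from the Hausdorff approximation theorems of Bronshteyn–Ivanov and Dudley.

**Lemma 1.** *Let $K$ be a polytope, $\mathcal G$ a finite set of nonzero affine functions, and $P$ the part of $K$ where all of them are nonnegative. For $0<\varepsilon\le1$, some $O(\varepsilon^{-\beta})$ functions of $\mathcal G$ define in the same way a set $P'\supseteq P$ with $\mathrm{vol}\,P'\le(1+\varepsilon)^m\,\mathrm{vol}\,P$. If $\mathrm{vol}\,P>0$, then $P'\subseteq P^{1+\varepsilon}$.*

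*Proof sketch.* Each facet of the outer polytope in Fact 1(d) is implied by $m$ constraints of $P$. □

We call these functions an *$\varepsilon$-certificate* of $P$. A user in $P'\setminus P$ is *fooled* by it. If several regions have disjoint interiors, the users fooled by any of their certificates have total volume $O(\varepsilon)$. This holds however many regions there are, and however errors have led us to examine one of them.

Our second tool handles sets that are small enough to be inspected point by point.

**Lemma 2.** *Fix $u$, a nonempty set $W\subseteq D$ and a power of two $R$. A procedure Select$(W,R)$ asks $O(|W|(R+\log|W|))$ questions, all within $W$. It returns sets $L(r)\subseteq W$ with $|L(r)|\le2r$, for $r=1,2,4,\dots,R$. For each $r$, with probability at least $1-Ce^{-cr}$,*

$$\mathrm{top}_r(W)\subseteq L(r)\subseteq\mathrm{top}_{2r}(W).$$

*Proof sketch.* We repeatedly find a block of reference points of nearly known rank, and keep the points that win against most of the block. □

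By conditioning, Lemma 2 also applies when $W$ was computed from the answers to pairs that do not lie within $W$.

### 4.2 Algorithm Framework

Three obstacles limit every algorithm. It must tell many partitions apart. It must rule out points that are best only for a few users. It must also allow for errors among the top few points.

**Theorem 1.** *Let an algorithm ask at most $T$ questions in expectation and return at most $l\ge1$ points.*

(a) *If $T\le\frac14\log_2(n/(4l))$, it fails with probability at least $1/2$ on some dataset of $n$ points.*

(b) *It fails with probability at least $c(T+l)^{-1/\beta}$ on some dataset of $O(T+l)$ points.*

(c) *Whatever $T$ is, it fails with probability at least $e^{-Cl}$ on some dataset of $2l+1$ points.*

*The datasets do not depend on the algorithm. Parts (a) and (b) hold for a user who never errs, and part (c) holds for error rate exactly $\theta$.*

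*Proof sketch.* Part (a) counts transcripts. For (b) and (c), we construct points that are each best on a small cap of a ball. Membership in a cap changes only the comparisons involving that cap's point. □

*LD* has two stages. Stage 1 works while many pairs define nearly the same hyperplane, so that different questions can serve as repetitions of one question. It reduces $D$ to $(\log n/\delta)^{O(1)}$ points. Stage 2 finishes the search on this smaller set.

### 4.3 The *LD* Algorithm

Let $H=\Theta(\log n+\tau\log(1/\delta))$ be a power of two, with a sufficiently large constant. Put $\rho=H^{-5}$, $\zeta=H^{-8}$ and $\lambda=\ln H$. Since $\beta\ge1/2$, we have $\delta\ge H^{-2}$.

**Stage 1: the tree.** We first define a decision tree for a user who never errs. Each node $w$ has a convex region $R_w$, and the root has region $U$. A node of zero volume is a leaf. The other nodes are organized in *epochs*. An epoch that starts with region $K$ proceeds as follows.

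1. For each pair $\{p,q\}$, take the function $g(v)=v\cdot(p-q)$. Choose its sign and scale so that $g(z_K)\ge0$ and $\max_K|g|=1$.
2. Split the pairs into $O(\zeta^{-(m+1)})$ *classes*, such that functions in one class differ by at most $\zeta$ on $K$. This is possible because affine functions form a space of dimension $m+1$. A class is *heavy* if it has at least $H^2$ pairs, and *light* otherwise.
3. Choose one function from each heavy class. Let $P$ be the part of $K$ where all chosen functions are nonnegative.
4. Test the sign of $g(u)$ for each $g$ in a $1$-certificate of $P$, and then for each $g$ in a $\delta$-certificate. At the first negative sign, start a new epoch with the current region.
5. If no sign is negative, stop at a leaf. Label it with the $N$ best points for the vector $z_P$, where $N-1$ is the number of pairs in light classes. Note that $N\le H^{O(1)}$.

We cut the tree at depth $H$ and pad shallower leaves to depth $H$ with steps that ask nothing.

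**Lemma 3.** *With probability $1-O(\delta)$, the path of $u$ ends at a labelled leaf whose label contains $\mathrm{top}(D)$.*

*Proof sketch.* Every unsuccessful epoch removes a constant fraction of the volume. An epoch that gets past its $1$-certificate is the last one with constant probability. □

**Stage 1: following the tree.** To *vote* on a test, we ask several pairs of its class that Stage 1 has not yet used, and take the majority. Making every vote reliable would cost an extra factor $\log H$. Instead, we move quickly and check afterwards.

Sign the tests on the path to $w$ so that they are nonnegative on $R_w$. Call $w$ *fat* if $R_w$ has positive volume and every such test is at least $\rho$ at its centroid. The procedure Check$(w,\varepsilon)$ rejects if $w$ is not fat. Otherwise, it votes on an $\varepsilon$-certificate of $R_w\subseteq U$ chosen from these tests, and accepts if all votes are positive.

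The procedure Walk$(v,j)$ advances $2^j$ steps from node $v$. For $j=0$ it uses a single question. For $j\ge1$ it does the following, with $Cj$ questions per vote.

1. Compute $w=\mathrm{Walk}(\mathrm{Walk}(v,j-1),j-1)$.
2. Run Check$(w,\varepsilon_j)$, where $\varepsilon_j=2^{-j/(2\beta)}$. If it accepts, return $w$.
3. Otherwise, take the $2^j$ steps from $v$ again, voting at each one, and return the node reached.

Stage 1 computes $w=\mathrm{Walk}(\text{root},\log_2H)$ and runs Check$(w,\delta)$. On rejection, it takes all $H$ steps again by voting. These last two operations use $C\lambda$ questions per vote.

**Lemma 4.** *Stage 1 finds the last node of the path of $u$ with probability $1-O(\delta)$. It asks $O(\log n+\tau\lambda)$ questions in expectation, and never more than $O(H\lambda^2)$.*

*Proof sketch.* Regions at one depth are disjoint, so a check at level $j$ fools only $O(\varepsilon_j)$ of the users. The relative overheads of the levels form a convergent series. □

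**Stage 2.** Suppose that Stage 1 returns a leaf with region $\Lambda$ and label $A_0$. If there is no label we return nothing, and if $|A_0|=1$ we return $A_0$.

Every subset of $A_0$ with at least two points can be split into two nearly equal halves such that each halfspace of $\mathbb R^d$ containing $b=C\lambda$ of its points meets both halves. A random split works, because halfspaces cut out only $N^{O(1)}$ subsets. Repeated splitting gives $A_0\supset A_1\supset\dots\supset A_h$, with $|A_h|=1$ and $h=O(\lambda)$.

For $x\in A_{t+1}$, let $Q_{t,x}$ be the inner polytope of $P_x(A_{t+1})\cap\Lambda$ given by Fact 1(d) with $\varepsilon=\delta/\lambda$. Let $N_t(x)$ consist of the points of $A_t$ that beat $x$ at some vertex of $Q_{t,x}$. If the region has zero volume, let $N_t(x)=\emptyset$.

Start with $B_h=A_h$. For $t=h-1,\dots,1$, put $W_t=\bigcup_{x\in B_{t+1}}N_t(x)$. Run Select$(W_t,R)$ with $R=\Theta(\lambda)$ large enough, and put $B_t=B_{t+1}\cup L(R)$. Finally, form $W_0$ in the same way and keep the list $L(r_0)$ of Select$(W_0,r_0)$. An empty $W_t$ contributes nothing.

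We do this twice, once with each half of $A_0$ as $A_1$, and return the union of the two lists.

**Theorem 2.** *$LD(D,\delta)$ returns at most $4r_0$ points and fails with probability $O(\delta)$. It asks $O(\log n+\tau\lambda^{\beta+5})$ questions in expectation, and never more than $O((\log n+\tau)\lambda^{\beta+5})$.*

*Proof sketch.* The set $B_t$ contains $\mathrm{top}(A_t)$. Each $W_t$ lies in $A_t\setminus A_{t+1}$, so the errors within it are independent of how it was found. □

## 5 THE *GUESS-VERIFY* ALGORITHM

If $\tau\le\sqrt{\ln n}$, then $\lambda=O(\log\log n)$ and *LD* already asks $O(\log n)$ questions. We therefore assume $\ln n<\tau^2$, so that $\lambda=O(\log(1/\delta))$.

The algorithm *GV* (*Guess-Verify*) makes a cheap guess (Section 5.1) and verifies it with $O(\tau)$ questions in expectation (Section 5.2). It falls back on $LD(D,\delta)$ only in the rare case that the guess is rejected.

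### 5.1 The Guessing Phase

Let $\eta=\delta^{\beta/(2m+4)}$, so that $\eta^{-(m+2)}=\sqrt\tau$. If $n\le\eta^{-2}$, we return the list $L(r_0)$ of Select$(D,r_0)$. This costs $O(\tau)$ questions and fails with probability $O(\delta)$.

Otherwise, let $S$ contain each point of $D$ independently with probability $\eta$. Let $X$ be the output of $LD(S,\eta)$, or $\emptyset$ if $S$ is empty. For $x\in S$, let $E(x)$ be the set of points of $D$ that beat $x$ on at least an $\eta^m/e$ fraction of $P_x(S)$. It is empty if $P_x(S)$ has zero volume. Our guess is

$$W=\bigcup\{E(x):x\in X,\ |E(x)|\le\sqrt\tau\}.$$

Since $W\cap S=\emptyset$, no question asked so far involves a point of $W$.

**Lemma 5.** *The guessing phase asks $O(\log n+\tau)$ questions in expectation, and $|W|=O(r_0\sqrt\tau)$. With probability $1-O(\eta r_0)$, we have $\mathrm{top}_{2r_0}(D)\subseteq W$.*

*Proof sketch.* The top $2r_0$ points usually beat $\mathrm{top}(S)$. A point that does so deep inside its partition does so on a noticeable fraction of that partition. □

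### 5.2 The Verification Phase

If $W$ is empty, we fall back on *LD*. Otherwise, we run Select$(W,r_0)$ and put $Z=L(r_0)$.

If $W$ misses the best point, a certificate for the partition of $\mathrm{top}(W)$ usually exhibits a point that beats all of $W$. Let $\mathrm{Cert}(x,\varepsilon)$ be the set of points $y$ whose functions $v\cdot(x-y)$ form a fixed $\min(1,\varepsilon)$-certificate of $P_x(D)$.

For $y\notin W$, the procedure Test$(y,k)$ compares $y$ with the points of $Z$ in a fixed order. It *clears* $y$ as soon as the losses of $y$ exceed its wins by $ak$. Here $a$ is a fixed integer with $(\theta/(1-\theta))^a\le1/8$. If $Z$ is exhausted first, it raises an *alarm*.

Put $\varepsilon_{j,k}=\delta\,2^{4j+k}$ and $k_0=\lceil\log_2(1/\delta)\rceil$. We run Test$(y,k)$ for all

$$0\le j\le\log_2r_0,\qquad x\in L(2^j),\qquad 1\le k\le k_0,\qquad y\in\mathrm{Cert}(x,\varepsilon_{j,k})\setminus W.$$

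Thus points that are unlikely to be $\mathrm{top}(W)$ get short certificates, and long certificates get short tests. If there is no alarm, we return $Z$. Otherwise, we return the output of $LD(D,\delta)$.

**Lemma 6.** *The probability that no alarm is raised and $\mathrm{top}(D)\notin Z$ is $O(\delta)$.*

*Proof sketch.* A miss needs some combination of a poorly ranked $\mathrm{top}(W)$, a fooled user and a wrongly cleared point. The three probability bounds multiply. □

**Theorem 3.** *For every dataset of $n$ points, GV returns $O(\log(1/\delta))$ points, fails with probability $O(\delta)$, and asks $O(\log n+\delta^{-(d-2)/2})$ questions in expectation.*

*Proof sketch.* After a correct guess, Test$(y,k)$ costs $O(k)$ questions on average, and these costs sum to $O(\tau)$. The fallback has probability $\delta^{\Omega(1)}$. □

Dividing $\delta$ by a constant makes the failure probability at most $\delta$.

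**Corollary 1.** *If $C\log n\le T\le cn$ and $1\le l\le T$, then*

$$c\big(T^{-2/(d-2)}+e^{-Cl}\big)\ \le\ F(n,T,l)\ \le\ C\big(T^{-2/(d-2)}+e^{-cl}\big).$$

*For $n\ge\tau$, the return size of GV is asymptotically optimal, and so is its number of questions among algorithms with that return size.*

*Proof.* For the upper bound, apply Theorem 3 with $\delta=\max\{(C/T)^{1/\beta},e^{-l/C}\}$; the bound is trivial unless this is small. The lower bound is Theorem 1(b,c). For $n\ge\tau$ and failure probability $\delta$, Theorem 1 gives $l=\Omega(\log(1/\delta))$, $T+l=\Omega(\tau)$ and $T>\frac14\log_2(n/(4l))$. When $l=O(\log(1/\delta))$, the last two bounds give $T=\Omega(\log n+\tau)$. □

## 6 CONCLUSION

We determined the trade-off between questions, return size and accuracy in best point selection under persistent errors. The result holds for arbitrary data in fixed dimension and a uniformly random utility vector. If the density of $u$ is at most $\kappa$ times the uniform one, the failure probability and the expected number of questions grow by at most a factor $\kappa$. It remains open to obtain practical constants, and to achieve the same bound with a fixed rather than an expected number of questions.

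## A RELATED PROOFS

### A.1 Proof of Lemma 1

Suppose that $\mathrm{vol}\,P>0$, and take the outer polytope $Q'$ of $P$ from Fact 1(d). Each facet inequality of $Q'$ is valid on $P$. By linear programming duality, it follows from at most $m$ defining inequalities of $P$, namely the support of a basic dual solution. Collect those that come from $\mathcal G$. Then $P'\subseteq Q'\subseteq P^{1+\varepsilon}$.

If $\mathrm{vol}\,P=0$, the interior of $K$ and the sets $\{g>0\}$ have no common point. By Helly's theorem, this remains true for some $m+1$ or fewer functions. For these, $\mathrm{vol}\,P'=0$. □

### A.2 Proof of Lemma 2

**One filtering step.** The procedure $\mathrm{Cut}_r(L,Y)$ asks all pairs in $L$ and chooses an order of $L$ that agrees with the most answers. Let $M$ be the points in positions $r+1,\dots,2r$. It returns the points of $Y$ that win against more than $r/2$ points of $M$.

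Fix sets $A'\subseteq A$ with $|A'|\ge2r$, and let $B$ be the points of ranks $r+1,\dots,2r$ in $A'$. We claim that the following holds with probability at least $1-C|A|e^{-cr}$.

(∗) For every $L$ with $\mathrm{top}_{2r}(A')\subseteq L\subseteq\mathrm{top}_{16r}(A')$ and every $Y\subseteq A$, the set $\mathrm{Cut}_r(L,Y)$ contains all points of $Y$ that beat all of $B$, and no point beaten by all of $B$.

The chosen order fits the answers at least as well as the true order does. So at least half of the pairs it inverts were answered wrongly. For a fixed sequence with $I$ inversions, this has probability at most $e^{-2\gamma^2I}$ by Hoeffding's inequality. There are at most $(16r+1)^{16r}$ sequences of distinct points of $\mathrm{top}_{16r}(A')$. Hence, except with probability $Ce^{-r}$, every chosen order has fewer than $(\gamma r/4)^2$ inversions.

If $s$ points of a prefix of an order do not belong to the true prefix of that length, the order has at least $s^2$ inversions. Applying this to the lengths $r$ and $2r$ gives $|M\setminus B|<\gamma r/2$.

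Except with probability $|A|e^{-\gamma^2r/2}$, each point of $A\setminus B$ has fewer than $(\theta+\gamma/2)r$ errors against $B$. A point that beats all of $B$ then wins against more than $r-(\theta+\gamma)r=r/2$ points of $M$. A point beaten by all of $B$ wins against fewer than $(\theta+\gamma)r=r/2$. This proves (∗).

**Reaching the top.** Let $r_1$ be the least power of two that is at least $\max\{R,C\ln(2|W|)\}$. Permute $W$ at random, and let $V_t$ be its first $\lceil|W|/4^t\rceil$ points. Let $s$ be the first index with $|V_s|\le16r_1$. Put $L_s=V_s$, and $L_t=\mathrm{Cut}_{r_1}(L_{t+1},V_t)$ for $t=s-1,\dots,0$.

Hoeffding's inequality for sampling without replacement gives two bounds, except with probability $Ce^{-cr_1}$. The set $V_{t+1}$ contains at most $r_1$ points of $\mathrm{top}_{2r_1}(V_t)$, and at least $2r_1$ points of $\mathrm{top}_{16r_1}(V_t)$. Together with (∗) for $A'=V_{t+1}$ and $A=V_t$, these bounds give inductively

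$$\mathrm{top}_{2r_1}(V_t)\subseteq L_t\subseteq\mathrm{top}_{16r_1}(V_t).$$

The total failure probability is at most $C|W|e^{-cr_1}\le Ce^{-cr_1/2}$.

**Halving.** Put $L(2r_1)=L_0$. For $r=r_1,r_1/2,\dots,1$, put $L(r)=W$ if $|W|\le2r$, and $L(r)=\mathrm{Cut}_r(L(2r),L(2r))$ otherwise. Apply (∗) with $A=A'=\mathrm{top}_{16r}(W)$. Summing over $r,2r,4r,\dots$ bounds the failure probability for $L(r)$ by $Ce^{-cr}$.

If a computed set has a size that contradicts its intended inclusions, replace it by an arbitrary subset of $W$ of legal size. This happens only in the failure events, and it ensures that at most $O(r_1|W|)$ questions are asked. □

### A.3 Proof of Theorem 1

Every affine function on $U$ equals $u\cdot p$ for some $p\in\mathbb R^d$. Adding a common constant and rescaling puts finitely many such points in $[0,1]^d$ without changing any comparison. So we may specify datasets by affine functions. Choose affine coordinates $y\in\mathbb R^m$ in which $U$ contains the unit ball.

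**(a)** Let $s_1<\dots<s_{n-1}$ split $U$ into slabs of equal volume along $y_1$. The functions $f_i=\sum_{j<i}(y_1-s_j)$ have these slabs as their partitions. By Markov's inequality, more than $4T$ questions are asked with probability at most $1/4$. For fixed coins, there are at most $2^{4T}$ complete transcripts of length at most $4T$. The success probability is therefore at most $1/4+l\,2^{4T}/n\le1/2$.

**The cap dataset.** For $M\ge2$, choose unit vectors $a_1,\dots,a_M$ at pairwise angles at least $3\varphi$, where $\varphi=cM^{-1/(m-1)}\le1/10$. The caps

$$\Gamma_i=\{y:\|y\|\le1,\ a_i\cdot y>\cos\varphi\}$$

are disjoint. Each has volume at least $c\varphi^{m+1}\ge cM^{-1-1/\beta}$. Put $\xi=\cos\varphi-\cos2\varphi$ and $t_j=(3/\xi)^j$. Define points $p_0,\dots,p_M$ by

$$f_0=0,\qquad f_j(y)=t_j(a_j\cdot y-\cos\varphi).$$

If $\|y\|\le1/2$, or if $y\in\Gamma_i$ with $i\ne j$, then $a_j\cdot y\le\cos2\varphi$. Hence $-2t_j\le f_j(y)\le-\xi t_j$.

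It follows that all *central* users, those with $\|y\|\le1/2$, have the ranking $p_0,p_1,\dots,p_M$. Users in $\Gamma_i$ have the same ranking, except that $p_i$ moves to the front.

**(b)** Assume that there are no errors. Central users have constant volume, so they are asked at most $CT$ questions in expectation. Their transcript therefore displays or returns at most $2CT+l$ points in expectation.

Fix the coins. If $p_i$ is neither displayed nor returned in the central transcript, users in $\Gamma_i$ produce the same transcript, and the algorithm fails for them. The failure probability is thus at least $cM^{-1-1/\beta}(M-2CT-l)$. Take $M=\lceil2(2CT+l)\rceil$.

**(c)** Take $M=2l$ and error rate exactly $\theta$. The correct answers of a user in $\Gamma_i$ differ from those of a central user on at most $M$ pairs. So every event is at least $(\theta/(1-\theta))^M$ times as likely for the former as for the latter. For a central user, the probabilities of omitting $p_1,\dots,p_M$ sum to at least $l$. The failure probability is therefore at least

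$$cM^{-1-1/\beta}\,l\,\big(\theta/(1-\theta)\big)^{2l}\ge e^{-Cl}.\qquad\square$$

### A.4 Proof of Lemma 3

**Depth.** Consider the tree before it is cut. A new epoch starts only after a negative sign of a function that is nonnegative at $z_K$. By Fact 1(a), the volume then drops by a factor $1-1/e$ or better.

All tests come from pairs of $D$. So every region on the path of $u$ contains the cell of $u$ in the arrangement of all pair hyperplanes. There are at most $n^{2m}$ cells, so this cell has volume at least $\delta n^{-2m}$ with probability at least $1-\delta$. In that case there are $O(\log(n/\delta))$ epochs.

Call an epoch *long* if $u$ passes its $1$-certificate. The region at that moment has volume at most $2^m\,\mathrm{vol}\,P$, and every user in $P$ stops in this epoch. Hence there are more than $s$ long epochs with probability at most $(1-2^{-m})^s$.

Long epochs have $O(\tau)$ tests, and the others have $O(1)$. The path therefore has length at most $H$ with probability $1-O(\delta)$.

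**Label.** Let $K$ and $P$ belong to the last epoch. We exclude two events.

- The event $u\notin P^{1-\delta}$ has probability $O(\delta)$. Indeed, the leaf lies in $P^{1+\delta}$, and the sets $P$ of different leaves have disjoint interiors.
- The event $\mathrm{vol}\,P<\rho\,\mathrm{vol}\,K$ has probability $O(H\rho)=O(\delta)$. Indeed, for each $s$ the regions of the $s$-th epochs have disjoint interiors.

Let $g$ be the function chosen from a heavy class. Fact 1(c) gives $\max_Pg\ge c\rho$, and Fact 1(b) gives $g(z_P)\ge c\rho$. Since $u\in P^{1-\delta}$, we have $g(u)\ge\delta g(z_P)\ge cH^{-7}>\zeta$. So every function in a heavy class is positive at both $u$ and $z_P$.

Any other point that is at least as good as $\mathrm{top}(D)$ for $z_P$ must therefore form a light pair with it. There are at most $N-1$ such points, so the label contains $\mathrm{top}(D)$. □

### A.5 Proof of Lemma 4

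The largest possible cost $w_j$ of a level-$j$ call satisfies $w_j\le2w_{j-1}+O(j2^j)$. Hence $w_j=O(j^22^j)$ for $j\ge1$, and Stage 1 asks $O(H\lambda^2)<H^2$ questions. A heavy class thus always has unused pairs.

Given $u$ and the past, the errors on unused pairs are independent. If all functions of a class have the same sign at $u$, a vote with $s$ questions reports that sign except with probability $e^{-2\gamma^2s}$.

**Regular users.** Call $u$ *regular* if $|g(u)|>(m+1)\rho$ for each test $g$ on its path. At most $H$ epochs contribute tests to a path, and each epoch has at most $H$ tests. By Fact 1(c), $u$ is irregular with probability $O(H^2\rho)=O(H^{-3})$. This is negligible for both failure and cost, so let $u$ be regular.

For every test on the path of $u$, the whole class has the same sign at $u$. By Fact 1(b), every node on this path is fat. Thus Check accepts such a node unless a vote errs.

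**Rejecting a wrong node.** Let $w$ be fat, let $z$ be the centroid of $R_w$, and let $H^{-2}\le\varepsilon\le1$. Suppose that $u\notin R_w^{1+3\varepsilon}$. We show that some test of the certificate has its whole class negative at $u$.

Write $u=z+t(y-z)$, with $y$ on the boundary of $R_w$ and $t>1+3\varepsilon$. The point $z+(1+2\varepsilon)(y-z)$ lies in $U$ but outside $R_w^{1+\varepsilon}$. So some $g$ in the certificate is negative there. Since $g$ is affine and $g(z)\ge\rho$,

$$g(u)<g(z)\Big(1-\frac{t}{1+2\varepsilon}\Big)\le-\frac{\rho\,t\,\varepsilon}{12}.$$

Let $g'$ be in the class of $g$, signed in the same way. Then $|g'-g|\le\zeta$ at $y$ and at $z$, so $|g'(u)-g(u)|\le2t\zeta$. As $\zeta\le\rho\varepsilon/24$, we get $g'(u)<0$.

**Error of a call.** Consider a level-$j$ call that starts at the correct node of depth $s$. Let $G_{j,s}$ be the union of the sets $R_w^{1+3\varepsilon_j}\setminus R_w$ over the fat nodes $w$ of depth $s+2^j$. These regions have disjoint interiors, so $\mathrm{vol}\,G_{j,s}=O(\varepsilon_j)$.

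Unless $u\in G_{j,s}$, the call returns a wrong node only if a vote on a unanimous class errs in its step 2 or step 3. With $Cj$ questions per vote, its error probability is therefore at most

$$e_{j,s}(u)=\mathbf 1[u\in G_{j,s}]+2^{-j},$$

whatever the earlier history. This bound is trivial for $j=0$.

**Cost of a call.** Let $c_{j,s}(u)$ be the largest conditional expected cost of such a call over all earlier histories, and put $s'=s+2^{j-1}$. The second subcall starts at the correct node unless the first one errs. Step 3 runs only if a subcall errs or a vote in Check errs. Hence

$$c_{j,s}\le c_{j-1,s}+c_{j-1,s'}+O(j2^{j/2})+\big(e_{j-1,s}+e_{j-1,s'}+2^{-j}\big)\,O(j^22^j).$$

Let $\alpha_j=2^{-j}\max_s\int c_{j,s}(u)\,du$, where the integral is over regular users. Then

$$\alpha_j\le\alpha_{j-1}+O\big(j2^{-j/2}+j^2\varepsilon_{j-1}+j^22^{-j}\big).$$

The increments are summable, so the call at the root costs $O(H)$ in expectation.

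**The final check.** It costs $O(\tau\lambda)$. It rejects with probability $H^{-\Omega(1)}$, so repeating all $H$ steps adds $O(H)$ in expectation. The total is $O(H+\tau\lambda)=O(\log n+\tau\lambda)$. The error argument above, with $\varepsilon=\delta$ and $C\lambda$ questions per vote, bounds the final error by $O(\delta)+H^{-2}=O(\delta)$. □

### A.6 Proof of Theorem 2

Imagine running Stage 2 on the true leaf of $u$, with the same table of answers. The real run coincides with this one whenever Stage 1 is correct. By Lemmas 3 and 4 and a union bound, it suffices to show that the imagined run returns $\mathrm{top}(A_0)$ with probability $1-O(\delta)$. Given the true leaf, $u$ is uniform on $\Lambda$, and we have conditioned on no answers.

Fix one choice of $A_1$. At a vertex of $Q_{t,x}$, the points that beat $x$ lie in a halfspace that misses $A_{t+1}$. There are thus fewer than $b$ of them in $A_t$. Consequently,

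$$N_t(x)\subseteq A_t\setminus A_{t+1},\qquad |N_t(x)|=O(\tau\lambda^{\beta+1}).$$

The set $W_t$ depends only on coins and on answers within $A_{t+1}$. So Lemma 2 applies to it.

Let $x=\mathrm{top}(A_{t+1})$. The partitions of $A_{t+1}$ cover $\Lambda$ and have disjoint interiors, so $u\in Q_{t,x}$ except with probability $m\delta/\lambda$. In that case, a point that beats $x$ at $u$ also beats it at some vertex of $Q_{t,x}$. If $x\in B_{t+1}$, it follows that $\mathrm{top}(A_t)$ is either $x$ or $\mathrm{top}(W_t)$.

Sum the failure probabilities over the $O(\lambda)$ levels. With probability $1-O(\delta)$, each $B_t$ with $t\ge1$ contains $\mathrm{top}(A_t)$, and $\mathrm{top}(A_0)$ lies in $A_1$ or in the final list. For one of the two choices of $A_1$, it does not lie in $A_1$. This proves correctness.

For the cost, $|B_t|=O(\lambda^2)$ and hence $|W_t|=O(\tau\lambda^{\beta+3})$. The $O(\lambda)$ calls of Select ask $O(\tau\lambda^{\beta+5})$ questions in total. Adding the bounds of Lemma 4 completes the proof. □

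### A.7 Proof of Lemma 5

Since $\eta^{-\beta}\le\sqrt\tau$, Theorem 2 gives the bounds on the cost and on $|W|$.

The set $S$ is empty with probability at most $e^{-1/\eta}\le\eta$. Otherwise, let $x=\mathrm{top}(S)$ and $P=P_x(S)$. Except with probability $O(\eta r_0)$, the set $S$ misses $\mathrm{top}_{2r_0}(D)$, the point $x$ lies in $X$, and $u\in P^{1-\eta}$.

Write $u=(1-\eta)v+\eta z_P$ with $v\in P$. The body $(1-\eta)v+\eta P$ lies in $P$, has centroid $u$, and has volume $\eta^m\,\mathrm{vol}\,P$. By Fact 1(a), every point that beats $x$ at $u$ belongs to $E(x)$. In particular, $\mathrm{top}_{2r_0}(D)\subseteq E(x)$.

For a fixed utility vector, the expected number of points that beat $\mathrm{top}(S)$ is at most $1/\eta$. Each point of $E(x)$ beats $x$ on at least an $\eta^m/e$ fraction of $P$. Integrating over the partitions of $S$ gives $\mathbb E\,|E(x)|\le e\,\eta^{-(m+1)}$. By Markov's inequality, $|E(x)|>\sqrt\tau$ has probability at most $e\eta$. □

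### A.8 Proof of Lemma 6

Let $\Sigma(\varepsilon)$ be the set of users fooled by $\mathrm{Cert}(x,\varepsilon)$ for some $x\in D$. By Lemma 1, $\mathrm{vol}\,\Sigma(\varepsilon)\le C\varepsilon$.

Condition on $u$ and on the guessing phase, with $W\neq\emptyset$, and let $x=\mathrm{top}(W)$. By Lemma 2, $x\notin Z$ has probability $O(\delta)$. It remains to treat the case where $x\in Z$ and $x\ne\mathrm{top}(D)$.

Let $J$ be the least $j$ with $x\in L(2^j)$. Lemma 2 gives $\Pr[J=j]\le C\exp(-c2^j)$, uniformly in the conditioning.

Now condition also on the run of Select, which uses only pairs within $W$. If $u\notin\Sigma(\varepsilon_{J,k})$, then some $y\in\mathrm{Cert}(x,\varepsilon_{J,k})$ beats $x$. This point lies outside $W$ and beats all of $Z$. The errors on its pairs with $Z$ are independent of all answers conditioned on so far.

Let $\sigma$ be the number of wins of $y$ minus its number of losses. Then $(\theta/(1-\theta))^{\sigma}$ is a nonnegative supermartingale. So Test$(y,k)$ clears $y$ with probability at most $8^{-k}$.

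Take the least $k\le k_0$ with $u\in\Sigma(\varepsilon_{J,k})$, and use the test of level $k-1$, or the trivial bound if $k=1$. If there is no such $k$, use level $k_0$. The probability of no alarm is then at most

$$8^{-k_0}+\sum_{k=1}^{k_0}8^{1-k}\,\mathbf 1[u\in\Sigma(\varepsilon_{J,k})].$$

Averaging over $J$ and then over $u$ gives at most

$$\sum_{j\ge0}Ce^{-c2^j}\Big(\delta+\sum_{k\ge1}8^{1-k}\,C\delta\,2^{4j+k}\Big)=O(\delta).\qquad\square$$

### A.9 Proof of Theorem 3

The cases $\tau\le\sqrt{\ln n}$ and $n\le\eta^{-2}$ were settled in Section 5. In the remaining case, *GV* returns at most $4r_0$ points.

It fails only in the event of Lemma 6, or if $LD(D,\delta)$, run on its own with the same table of answers, would fail. Both events have probability $O(\delta)$.

The guessing phase and Select$(W,r_0)$ cost $O(\log n+\tau)$ questions in expectation. Since $\beta\ge1/2$, the sum of the levels $k$ over all tests is at most

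$$\sum_{j,k}2^{j+1}\,k\cdot O\big(1+\varepsilon_{j,k}^{-\beta}\big)=O\Big(r_0k_0^2+\tau\sum_{j,k}2^{-j}\,k\,2^{-\beta k}\Big)=O(\tau).\tag{1}$$

Call the run *good* if $\mathrm{top}_{2r_0}(D)\subseteq W$ and $\mathrm{top}_{r_0}(W)\subseteq Z\subseteq\mathrm{top}_{2r_0}(W)$. By Lemmas 5 and 2, this has probability $1-O(\eta r_0)$. The event does not depend on the errors of the pairs used in the tests.

In a good run, $|Z|\ge r_0$ and every $y\notin W$ is beaten by all of $Z$. The difference between wins and losses then has drift at most $-2\gamma$. So Test$(y,k)$ takes at most $ak/(2\gamma)$ questions in expectation, and by (1) the tests cost $O(\tau)$ in total.

For large $C_0$ we have $ak_0\le\gamma r_0$. Hoeffding's inequality then bounds the alarm probability of one test by $e^{-\gamma^2r_0/2}\le\delta/\tau$. A good run thus raises an alarm with probability $O(\delta)$.

Hence the run is bad or falls back on *LD* with probability $O(\eta r_0)$. In those cases, (1) and Theorem 2 bound the cost of the tests and the fallback by $(\log n+\tau)\log^{O(1)}(1/\delta)$. Since $\eta$ is a fixed positive power of $\delta$, their contribution to the expectation is $O(\log n+\tau)$. □
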